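# On the Collapse of Adversarial Training: How Large Must a Network Be to Beat a Constant?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of a small network sometimes returns a constant classifier. We ask how large a network must be before the constant stops being a *global* minimizer of its adversarial loss. For data in the $d$-dimensional unit ball whose classes are more than $2r$ apart, we find a sharp transition at the Euclidean budget $\epsilon=r^2$, well below the budget $r$ up to which robust classifiers exist. For $\epsilon\le r^2$, one ReLU neuron always beats the constant. For $r^2<\epsilon<r$, two-layer networks need width $e^{\Theta(d)}$ in the worst case, and networks of any larger depth need width $\Theta(d)$. We also give an explicit task on which two-layer networks of width $m$ collapse at an $l_\infty$ budget of order $\sqrt{\log m/d}$. The lower bounds allow arbitrary weights and exclude every improvement over the constant, however small. They rest on an inequality showing that two-layer ReLU networks cannot form isolated bumps.

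## 1 Introduction

Madry et al. [2] observed that adversarial training can drive a small network to predict a single class, although the same network learns well from clean data. Liu et al. [1] studied this failure for linear models. They introduced the set $\mathcal T_\epsilon$ of parameter directions along which the origin is optimal, and a budget $\bar\epsilon$ beyond which $\mathcal T_\epsilon$ is the whole space. For nonlinear networks, their experiments show the same failure at small widths and large budgets. They relate it to dead layers and reduce it by warming up the budget.

This leaves open what $\bar\epsilon$ is for a network of given width and depth. The question has no counterpart in vanilla training. The expectations of the functions $(w\cdot x-b)_+$ determine a distribution, so without an adversary one neuron improves on the constant whenever the two classes differ. We show that, with an adversary, exponentially many neurons may be needed to make any progress at all.

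**Contributions.** 1) For separated data, we determine the exact budget up to which one neuron always prevents collapse. No two-layer architecture of subexponential width has a better guarantee. 2) Above this budget, we determine the required width at every depth, up to constants in the exponent at depth two and up to constant factors at larger depths. 3) For noisy parity under $l_\infty$ attacks, we determine the collapse budget as a function of the width, up to a constant factor.

**Notation and Terminology.** We write $\|\cdot\|$ for the Euclidean norm and $B(x,\rho)$ for the closed Euclidean ball. The labels $y=\pm1$ have probabilities $\pi_\pm>0$ and class-conditional laws $\mu_\pm$ on $\mathbb R^d$ with finite first moments. A finite dataset is identified with its empirical law. The budget $\mathcal S_\epsilon(x)$ is the closed $l_2$ or $l_\infty$ ball of radius $\epsilon$ around $x$. The adversarial cross-entropy loss of a logit function $f$ is

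$$
\mathcal L_\epsilon(f)=\mathbb E\max_{z\in\mathcal S_\epsilon(x)}\ell(yf(z)),\qquad \ell(t)=\log(1+e^{-t}).
$$

We write $\overline f(x)$ and $\underline f(x)$ for the maximum and minimum of $f$ on $\mathcal S_\epsilon(x)$. These are integrable in all cases considered.

The class $\mathcal N_m$ consists of the two-layer networks $a_0+\sum_{j=1}^m a_j(w_j\cdot x+b_j)_+$ with arbitrary real parameters. The class $\mathcal B_k$ consists of all continuous functions of $k$ linear forms. It contains every layered ReLU network with at most $k$ units in its first hidden layer, whatever the size of the later layers.

A class *collapses* at budget $\epsilon$ if a constant is a global minimizer of $\mathcal L_\epsilon$ over that class.

## 2 Related Work

**Constant Solutions.** Besides [1], an exact threshold for the zero solution is known in adversarial linear regression [4]. At the other extreme, optimal transport describes the best adversarial loss over all measurable classifiers [5, 6]. The second theory predicts no collapse when the budget is below half the class separation, the regime that Yang et al. [3] find in image datasets. We study the finite architectures between these extremes.

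**Robustness and Network Size.** Robust classification can require more complex models than clean classification [7]. The closest result is that of Li et al. [8]. They construct separated data on which networks of subexponential size have robust error bounded below by a positive constant. Other lower bounds concern Lipschitz interpolation [9, 10] and robust memorization [11]. These results rule out a good fit, but allow a network to improve on the constant. Parameter counting alone cannot close this gap. In Theorem 1, a three-layer network with $O(d^2)$ parameters beats the constant while exponentially larger two-layer networks do not.

**Depth Separation.** Exponential separations for $L^2$ approximation begin with [12]. See [13] for Lipschitz targets, and [14, 15] for recent results without weight restrictions. These results bound the distance to a target function. Collapse instead requires a scale-invariant inequality for every network, including those concentrated on an exponentially small part of the data.

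Our proofs borrow four classical devices: Cramer's rule to bound weights [16], diagonal dominance to bound rank [17], the comparison of rank with spectral norm [18], and sampling from a Fourier representation [19]. Cutting off a data point with one neuron is also standard; see [9].

## 3 Theoretical Analysis

### 3.1 From Linear to General Models

Define the *advantage* of $f$ by

$$
\mathcal A_\epsilon(f)=\mathbb E_{\mu_+}\underline f-\mathbb E_{\mu_-}\overline f .
$$

It is unchanged by adding a constant to $f$, and it is nonincreasing in $\epsilon$.

**Proposition 1.** *Let $\mathcal F$ be closed under the maps $f\mapsto af+b$ with $a,b\in\mathbb R$. Then $\mathcal F$ collapses at budget $\epsilon$ if and only if $\mathcal A_\epsilon(f)\le0$ for all $f\in\mathcal F$. In that case, every global minimizer outputs $\log(\pi_+/\pi_-)$ on the worst-case perturbation of almost every data point.*

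The proof is in Appendix B.1. For balanced classes, the condition says that $0\in\arg\min_\gamma\mathcal L_\epsilon(\gamma f)$ for every $f$. This is the condition in [1] that $\mathcal T_\epsilon$ is the whole space.

We write $\bar\epsilon(\mathcal F)$ for the infimum of the budgets at which $\mathcal F$ collapses. For affine models, Proposition 1 shows that it is half the distance between the class means, measured in the norm of the attack. Class separation therefore gives affine models no protection.

### 3.2 ReLU Networks on Separated Data

Call a finite dataset *$r$-separated* if it lies in $B(0,1)$, contains both labels, and any two points with opposite labels are more than $2r$ apart.

**Theorem 1.** *Fix $0<r<1/\sqrt2$ and use Euclidean budgets.*

*(a) If $\epsilon\le r^2$, then $\mathcal N_1$ does not collapse on any $r$-separated dataset.*

*If $r^2<\epsilon<r$, there are $c,C,d_0>0$, depending only on $r$ and $\epsilon$, such that the following hold for $d\ge d_0$.*

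*(b) There is a balanced $r$-separated dataset with at most $e^{Cd}$ points on which $\mathcal N_m$ collapses for all $m\le e^{cd}$, and $\mathcal B_k$ collapses for all $k\le cd$.*

*(c) On every $r$-separated dataset, a three-layer ReLU network with at most $Cd$ hidden units beats the best constant. Moreover, $\inf_{\mathcal N_m}\mathcal L_\epsilon=0$ for $m\ge e^{Cd}$.*

We prove Theorem 1 in Appendix B.3. The table gives the width needed to prevent collapse on all $r$-separated datasets.

| Budget | Two layers | Three or more layers |
|---|---|---|
| $\epsilon\le r^2$ | $1$ | $1$ |
| $r^2<\epsilon<r$ | $e^{\Theta(d)}$ | $\Theta(d)$ |

The threshold comes from the curvature of the ball. A hyperplane separates the outermost data point from the opposite class with margin greater than $r^2$. Part (b) says that, in the worst case, subexponentially many neurons cannot improve on this one hyperplane.

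The hard dataset need only be polynomially larger than the network. Taking $d=\Theta(\log m)$ gives $m^{O(1)}$ points on which the optimal loss is exactly $\log2$ at width $m$, and has infimum zero at width $m^{O(1)}$.

### 3.3 Collapse Budget as a Function of Width

We next consider an explicit task on which a small deep network has nearly zero loss. Let $\mathcal D_\eta$ be the following distribution. With probability $1-\eta$, the input is uniform on $\{0,1\}^d$ and $y=(-1)^{x_1+\dots+x_d}$. With probability $\eta$, the input is drawn from $N(0,d^4I)$ and the label is an independent fair sign.

**Theorem 2.** *There are absolute constants $C,d_0$ such that the following hold on $\mathcal D_\eta$ with $l_\infty$ budgets, for $d\ge d_0$, $0<\eta\le1/100$, $0\le\epsilon<1/2$ and $m\ge\max\{d^6,1/\eta\}$.*

*(a) If $\epsilon\ge C\sqrt{\log m/d}$, the zero function is the unique minimizer of $\mathcal L_\epsilon$ in $\mathcal N_m$.*

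*(b) If $\epsilon\le\frac1{20}\min\{1,\sqrt{\log m/d}\}$, some $f\in\mathcal N_m$ has $\mathcal L_\epsilon(f)\le9\eta\log(1/\eta)$.*

*(c) A three-layer network with $3d+1$ hidden units satisfies the same loss bound. At $\epsilon=0$, so does a network in $\mathcal N_{d+1}$.*

The proof is in Appendix B.4. For $\max\{d^6,1/\eta\}\le m\le e^{cd}$, with $c$ a small absolute constant, we obtain

$$
\bar\epsilon(\mathcal N_m)=\Theta\Big(\sqrt{\log m/d}\Big).
$$

For small $\eta$, a constant-factor increase in the budget thus takes the optimal two-layer network from nearly perfect to exactly constant.

### 3.4 Two-Layer Networks Have No Isolated Bumps

A deep network can beat the constant by placing a bump on one data point. Our main tool shows that a two-layer network cannot.

Say that $Q:\mathbb R^d\to\mathbb R$ has *translation rank* at most $R$ if $Q(u+v)=\sum_{i=1}^R A_i(u)B_i(v)$ for some functions $A_i,B_i$. Given $f$, $\Delta$ and $R$, we use two further terms.

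- A point $z\in B(0,2)$ is *$\tau$-quiet* if $|f|\le\tau$ on $B(z,\Delta)$.
- A point $p\in B(0,2)$ is *$\tau$-enclosed* if there are $u_0,\dots,u_R\in\mathbb R^d$ such that $p+u_i-u_j$ is $\tau$-quiet for all $i\ne j$.

**Proposition 2.** *For $m,d\ge1$ and $0<\Delta\le1$, there is a positive integer $R\le(m+d+1/\Delta)^{C}$, with $C$ absolute, that has the following property. For every $f\in\mathcal N_m$ and $\tau>0$, there is a polynomial $Q$ of translation rank at most $R$ such that every $\tau$-enclosed point $p$ satisfies*

$$
|Q(p)|\le2R\tau,\qquad \min_{z\in B(p,\Delta)}|f(z)-Q(p)|\le2^{-d}\tau .
$$

*In particular, $\min_{B(p,\Delta)}|f|\le3R\tau$.*

We defer the proof to Appendix B.2. A network that is large throughout one ball must therefore be comparably large, up to a polynomial factor, at many surrounding places. The adversary can exploit these places, and they cost the network more than it gains on the ball.

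## 4 Discussion

**Budget schedules.** Warm-up [1] helps when good minima exist but training misses them. In Theorems 1(b) and 2(a), the constant is already optimal for the final objective. No schedule or initialization can lower that loss within the same architecture.

**Architecture.** Above $r^2$, adding a third layer saves exponentially many neurons. Further depth does not remove the need for a first layer of width proportional to $d$.

**Limitations.** We treat binary classification with exact attacks. Theorem 1 is a worst-case statement, and its constants $c$ and $C$ do not match. The improvements achieved by the single neuron and by the three-layer network in that theorem can be very small. The proof of Theorem 2(a) uses the wide Gaussian component, and we make no claim for noiseless parity.

## 5 Conclusion

We have extended the collapse budget from linear models to ReLU networks. On separated data, one neuron prevents collapse up to the budget $r^2$. Beyond that budget, preventing collapse on every dataset takes exponential width at depth two and linear width at every larger depth.

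## Appendix A. Standard Tools

Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and let $\xi\sim N(0,I_d)$.

**(T1) Tails.** A spherical cap of angular radius $\phi\le\pi/2$ has measure $v(\phi)\le\frac12\sin^{d-1}\phi$. Also, $\mathbb P(\|\xi\|>t)\le2^{d/2}e^{-t^2/4}$. In particular, $\mathbb P(\|\xi\|>3\sqrt d)\le e^{-d}$.

**(T2) Isoperimetry.** Suppose that $A'$ has measure at most $1/2$ and contains every point within distance $\rho$ of a point of $A$. On the sphere with $\rho\le1$, and for $\gamma=N(0,L^2I)$ with $\rho\le L/2$, we have respectively

$$
\sigma(A)\le\cos^{d-1}(\rho)\,\sigma(A'),\qquad \gamma(A)\le\Big(1-\frac{\rho}{2L}\Big)\gamma(A').
$$

Indeed, caps and half-spaces have the smallest neighborhoods [20]. The function $v$ and the normal distribution function $\Phi$ are log-concave. The two ratios are therefore at most $2v(\pi/2-\rho)$ and $2\Phi(-\rho/L)$.

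**(T3) VC dimension [21].** Suppose that a parametrized family of sets is defined by a first-order formula over the reals with one quantifier block, at most $q$ variables in total, and at most $q$ polynomial inequalities of degree at most four. Then its VC dimension is $q^{O(1)}$.

**(T4) Relative deviations.** Let $\mathcal C$ be a finite union of such families, with VC dimension at most $D$, where $D\ge1$. Let $\nu_n$ be the empirical measure of $n\ge2$ independent samples from $\nu$. Then

$$
\mathbb E\sup_{S\in\mathcal C}(\nu_n(S)-2\nu(S))_+\le\alpha_0,\qquad
\mathbb E\sup_{S\in\mathcal C}(\nu(S)-2\nu_n(S))_+\le\alpha_0,
$$

where $\alpha_0=CD\log(n)/n$ and $C$ is absolute. This follows by integrating [22, Theorem 5.1] and applying Sauer's lemma.

**(T5) Euclidean sections [23].** For every $\delta>0$ there are at most $C(\delta)d$ vectors $w_j$ such that $\|z\|\le\sum_j|w_j\cdot z|\le(1+\delta)\|z\|$ on $\mathbb R^d$.

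## Appendix B. Proofs

### B.1 Proof of Proposition 1

The best constant is $c^*=\log(\pi_+/\pi_-)$. We have $\ell'(c^*)=-\pi_-$ and $\ell'(-c^*)=-\pi_+$. The tangent lines at these two points give

$$
\mathcal L_\epsilon(c^*+f)=\pi_+\mathbb E_{\mu_+}\ell(c^*+\underline f)+\pi_-\mathbb E_{\mu_-}\ell(-c^*-\overline f)\ \ge\ \mathcal L_\epsilon(c^*)-\pi_+\pi_-\mathcal A_\epsilon(f).
$$

By strict convexity, equality requires $\underline f=0$ almost surely under $\mu_+$ and $\overline f=0$ almost surely under $\mu_-$. This proves sufficiency and the last assertion. Conversely, the right derivative of $t\mapsto\mathcal L_\epsilon(c^*+tf)$ at zero is $-\pi_+\pi_-\mathcal A_\epsilon(f)$, by dominated convergence. ∎

We will also use the layer-cake formula

$$
\mathcal A_\epsilon(f)=\int_0^\infty\!\big[\mu_+(\underline f>t)-\mu_-(\overline f>t)\big]dt+\int_0^\infty\!\big[\mu_-(\underline{-f}>t)-\mu_+(\overline{-f}>t)\big]dt. \tag{1}
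$$

### B.2 Proof of Proposition 2

We start with two lemmas.

**Lemma 1.** *If $Q$ has translation rank at most $R$, then for all $p,u_0,\dots,u_R$,*

$$
|Q(p)|\le R\max_{i\ne j}|Q(p+u_i-u_j)|.
$$

*Proof.* The matrix $(Q(p+u_i-u_j))_{i,j}$ has size $R+1$, rank at most $R$, and constant diagonal $Q(p)$. Take a nonzero kernel vector. The row indexed by its largest coordinate in absolute value gives the inequality. ∎

**Lemma 2.** *Let $g=\sum_{j=1}^M g_j$, where each $g_j$ is measurable, depends only on the orthogonal projection onto a subspace of dimension at most two, and satisfies $|g_j(z)|\le\Lambda(1+\|z\|)$. For $0<s\le1$, put $\tilde g(z)=\mathbb Eg(z+s\xi)$. For every $k$, there is a polynomial $Q$ of translation rank at most $M(k+1)^2$ such that*

$$
|\tilde g-Q|\le7M\Lambda e^{8/s^2}2^{-k}\quad\text{on }B(0,2).
$$

*Proof.* Consider one summand as a function of at most two variables. Its Gaussian convolution extends to an entire function. The formula for the Gaussian density gives

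$$
|\tilde g_j(t+it')|\le e^{\|t'\|^2/(2s^2)}\Lambda(3+\|t\|).
$$

For real $t$ with $\|t\|\le2$, the function $\zeta\mapsto\tilde g_j(\zeta t)$ is thus bounded by $7\Lambda e^{8/s^2}$ on $|\zeta|\le2$. By Cauchy's estimate, the Taylor polynomial of degree $k$ has error at most $7\Lambda e^{8/s^2}2^{-k}$ at $t$.

A polynomial of degree $k$ in two linear forms has translation rank at most $(k+1)^2$, by expansion in the monomials of $u$. Summing over $j$ finishes the proof. ∎

*Proof of Proposition 2.* Lemma 2 cannot be applied directly to $f$, because its weights are unrestricted. We replace $f$ by a function with controlled coefficients and show that the two agree outside a negligible set. By scaling, assume $\tau=1$.

**Step 1: parameters.** Let $W=m+d+1/\Delta$ and $J=(m+1)!\le e^{W^2}$. For a large absolute constant $C_0$, set

$$
\Gamma=e^{C_0W^2},\qquad \beta=\Gamma^{-(m+3)},\qquad s^{-2}=4\Delta^{-2}\big(d+2\log(1/\beta)\big),
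$$

$$
k=\big\lceil12s^{-2}+\log_2(7J^5\beta^{-2})\big\rceil,\qquad R=(m+1)^2(k+1)^2,\qquad \delta=\frac{8RJ^52^m}{s\Gamma}.
$$

Then $s^{-2}$ and $k$ are $O(C_0W^5)$, and $R=O(C_0^2W^{12})$. Since $\Gamma$ is exponential in $C_0W^2$, we can fix $C_0$ so that

$$
(9J^2+6R)\,\delta\le2^{-d}. \tag{2}
$$

Write $\gamma_z=N(z,s^2I)$. We have $s^2d\le1$, and (T1) gives $\gamma_z(B(z,\Delta)^c)\le\beta^2$.

**Step 2: a gap in the sizes of the affine pieces.** Write

$$
f(z)=\sum_{j=0}^m\chi_j(z)h_j(z),
$$

where $\chi_0=1$, the other $\chi_j$ are the activation indicators, and each $h_j$ is affine. For $\chi\in\mathbb R^{m+1}$, put $h_\chi=\sum_j\chi_jh_j$. Give affine functions the norm $\|h\|=|h(0)|+\|\nabla h\|$, and define

$$
V_i=\operatorname{span}\{\chi\in\{0,1\}^{m+1}:\|h_\chi\|\le\Gamma^i\},\qquad 0\le i\le m+2.
$$

These subspaces of $\mathbb R^{m+1}$ are nested, so $V_i=V_{i+1}$ for some $i\le m+1$. Put $V=V_i$ and $K=\Gamma^i$. Then $K\beta\le\Gamma^{-2}$, and

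$$
\|h_\chi\|>\Gamma K\quad\text{for all }\chi\in\{0,1\}^{m+1}\setminus V. \tag{3}
$$

Choose a basis of $V$ consisting of binary vectors with $\|h_\chi\|\le K$. All minors of the basis matrix are integers of absolute value at most $J$. Apply Cramer's rule to a maximal invertible submatrix. This gives:

- affine functions $h'_j$ with $\|h'_j\|\le JK$ and $\sum_j\chi_jh'_j=h_\chi$ for all $\chi\in V$;
- a basis $n_1,\dots,n_q$ of $V^\perp$ with integer entries of absolute value at most $J$.

If $V=\{0\}$, take $h'_j=0$ and the standard basis. Define

$$
g(z)=\sum_j\chi_j(z)h'_j(z),\qquad \psi(z)=\sum_{l=1}^q(n_l\cdot\chi(z))^2,\qquad Z=\{z:\chi(z)\notin V\}.
$$

Then $g=f$ outside $Z$, and $|g(z)|\le J^2K(1+\|z\|)$. Integrality gives $\mathbf 1_Z\le\psi\le J^5\mathbf 1_Z$.

The function $\psi$ is a combination of the products $\chi_j\chi_{j'}$, with coefficients of absolute value at most $J^3$. Lemma 2 therefore applies to both $g$ and $\psi$, with $M=(m+1)^2$ and $\Lambda=J^3K$. We obtain polynomials $Q$ and $Q_\psi$ of translation rank at most $R$ such that

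$$
|\tilde g-Q|\le\beta,\qquad|\tilde\psi-Q_\psi|\le\beta\qquad\text{on }B(0,2). \tag{4}
$$

**Step 3: the set $Z$ is negligible.** Let $z$ be quiet, and let $\chi\notin V$ be an activation pattern occurring in $B(z,\Delta)$. Then $|h_\chi|\le1$ at some point of $B(0,3)$, so $\|h_\chi\|\le1+4\|\nabla h_\chi\|$. By (3), $\|\nabla h_\chi\|\ge\Gamma K/5$.

The points of $B(z,\Delta)$ with this pattern lie in the slab $\{|h_\chi|\le1\}$, whose $\gamma_z$-measure is at most $4/(s\Gamma K)$. There are at most $2^m$ patterns. Adding the mass outside the ball gives

$$
\gamma_z(Z)\le\frac{5\cdot2^m}{s\Gamma K}.
$$

Now let $p$ be enclosed. Lemma 1 applied to $Q_\psi$, together with (4), gives

$$
\gamma_p(Z)\le\tilde\psi(p)\le\beta+R\Big(\beta+\frac{5J^52^m}{s\Gamma K}\Big)\le\frac{7RJ^52^m}{s\Gamma K}.
$$

Consequently, whenever $z$ is quiet or enclosed, we have $\gamma_z(Z)\le\delta/K$, and the set $G_z=B(z,\Delta)\setminus Z$ has $\gamma_z(G_z)\ge1-\delta$.

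**Step 4: comparison of $Q$ and $f$.** Let $z$ be quiet or enclosed. The integral of $|g|$ against $\gamma_z$ over $Z\cap B(z,\Delta)$ is at most $4J^2\delta$. By Cauchy–Schwarz, its integral outside $B(z,\Delta)$ is at most $4J^2K\beta\le4J^2\delta$. With (4), this yields

$$
\Big|Q(z)-\int_{G_z}f\,d\gamma_z\Big|\le9J^2\delta\le1. \tag{5}
$$

Thus $|Q|\le2$ at quiet points. Lemma 1 gives $|Q(p)|\le2R$ at every enclosed point $p$.

Let $a$ be the conditional mean of $f$ on $G_p$ under $\gamma_p$. By (5) and $\delta\le1/2$, we have $|a|\le2(2R+1)\le6R$. Hence (2) gives

$$
|Q(p)-a|\le9J^2\delta+6R\delta\le2^{-d}.
$$

By continuity, $f$ takes the value $a$ somewhere in $B(p,\Delta)$. ∎

### B.3 Proof of Theorem 1

**Part (a).** Let $x$ be a data point of largest norm $\rho\in(0,1]$. By symmetry, assume that its label is $+1$. Put $w=x/\rho$. Every negative point $x'$ satisfies

$$
w\cdot x'=\frac{\rho^2+\|x'\|^2-\|x-x'\|^2}{2\rho}<\rho-\frac{2r^2}{\rho}\le\rho-2\epsilon.
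$$

Choose $b$ strictly between $\max_{x'}w\cdot x'+\epsilon$ and $\rho-\epsilon$. The neuron $(w\cdot z-b)_+$ is nonnegative, vanishes on the budgets of all negative points, and is positive on $B(x,\epsilon)$. Its advantage is positive, so Proposition 1 applies.

**Part (c).** Take a positive point $x$, and use (T5) with $(1+\delta)\epsilon<r$. The three-layer network

$$
f(z)=\Big(r-\sum_j|w_j\cdot(z-x)|\Big)_+
$$

has $O(d)$ hidden units. It is nonnegative and is positive on $B(x,\epsilon)$. It vanishes on the negative budgets, since $2r-\epsilon>r$. Its advantage is therefore positive.

For the second assertion, put $\delta=(r-\epsilon)/2$. Choose a maximal $\delta$-separated subset $c_1,\dots,c_M$ of the data, with labels $y_j$. Then $M\le(3/\delta)^d$. Set $\lambda=\log(2M)/(r\delta)$ and

$$
E_j(z)=\exp\big(\lambda(2c_j\cdot z-\|c_j\|^2)\big)=e^{\lambda\|z\|^2}e^{-\lambda\|z-c_j\|^2}.
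$$

Let $z$ lie in the budget of a data point. Some center with the correct label is within $r-\delta$ of $z$, while every center with the wrong label is farther than $r$. The term $E_j(z)$ of the former exceeds $2M$ times the term of each of the latter.

All exponents lie in $[-5\lambda,5\lambda]$. On this interval, replace $e^t$ by a piecewise linear function between $e^t$ and $2e^t$ with $O(\lambda)$ pieces. This turns $\sum_jy_jE_j$ into a two-layer network of width $O(M\lambda)=e^{O(d)}$ with the correct strict sign on every budget. Multiplying it by a large constant sends its loss to zero.

**Part (b).** We first construct two separated classes that both resemble the uniform measure.

**Lemma 3.** *Let $\kappa$ be the measure of a spherical cap of Euclidean radius $2r$, and let $2\le n\le1/(8\kappa)$. Let $\mathcal C$ and $\alpha_0$ be as in (T4), and put $\alpha=3\alpha_0$. There is an $r$-separated dataset on $S^{d-1}$ with $n$ points per class such that*

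$$
\tfrac14\sigma(S)-\alpha\le\mu_\pm(S)\le4\sigma(S)+\alpha\qquad\text{for all }S\in\mathcal C. \tag{6}
$$

*Proof.* Draw the positive points $x_1,\dots,x_n$ independently from $\sigma$. Let $U$ be the union of the closed caps of Euclidean radius $2r$ around them. Draw auxiliary points $z_i$ independently and uniformly from the respective caps. By rotation invariance, the $z_i$ are also independent samples from $\sigma$. Call their empirical measure $\sigma_n$, and put

$$
Y=\mathbb E\Big[\sup_{S\in\mathcal C}(\sigma_n(S)-2\sigma(S))_+\ \Big|\ x_1,\dots,x_n\Big].
$$

By (T4), we can fix the $x_i$ so that $Y$ and both relative deviations of $\mu_+$ from $\sigma$ are at most $3\alpha_0$. This gives (6) for $\mu_+$. It also gives, for all $S\in\mathcal C$,

$$
\sigma(S\cap U)\le n\kappa\,\mathbb E[\sigma_n(S)\mid x_1,\dots,x_n]\le\tfrac18\big(2\sigma(S)+3\alpha_0\big).
$$

Let $\nu$ be $\sigma$ conditioned on $U^c$. Since $\sigma(U)\le1/8$,

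$$
\tfrac34\sigma(S)-\alpha_0\le\nu(S)\le\tfrac87\sigma(S).
$$

Draw the negative points from $\nu$, and fix an outcome in which both relative deviations from $\nu$ are at most $2\alpha_0$. Then (6) holds for $\mu_-$. The negative points avoid $U$, so the dataset is $r$-separated. ∎

**Choice of constants.** Let $\theta_0=\arccos(1-2r^2)<\pi/2$. Since $\epsilon>r^2$, we can fix $\theta\in(\theta_0,\pi/2)$ and $\Delta>0$ such that

$$
\frac{1-\cos\theta}{2}+3\Delta\le\epsilon,\qquad \Delta\le\tfrac12\min\{\cos\theta,\sin\theta\}. \tag{7}
$$

Let $m=\lfloor e^{cd}\rfloor$ and $k=\lfloor cd\rfloor$, where $c<1/2$ will be small. Let $R$ be given by Proposition 2. Let $\mathcal C$ consist of the following subsets of the sphere:

- the sets $\{\underline f>t\}$ and $\{\overline f>t\}$, for $f\in\mathcal N_m$ and $t\in\mathbb R$;
- the sets $\{x:\operatorname{dist}(Px,T_0)\le\rho\}$, for a matrix $P$, a radius $\rho$, and a set $T_0$ of at most $(3/\Delta)^k$ points.

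The relation $a=(t)_+$ is equivalent to $a\ge0$, $a\ge t$ and $a(a-t)=0$. So (T3) applies to these families. For large $d$, the VC dimension $D$ of $\mathcal C$, the integer $R$, and $\Delta^{-k}$ are all at most $e^{C_1cd}$, where $C_1$ depends only on $\Delta$.

By (T1), Lemma 3 applies with $n=\lfloor\frac14\sin^{-(d-1)}\theta_0\rfloor$. It gives $\alpha=O(Dd\sin^d\theta_0)$. Since $\sin\theta>\sin\theta_0$, we can take $c$ small and then $d$ large so that

$$
\alpha\le\min\Big\{\frac{\Delta}{1024\pi R^3},\frac{\Delta^k}{16}\Big\}\sin^d\theta,\qquad
(1-\Delta^2)^{(d-2)/2}\le\frac1{8R^2},\qquad \cos^{d-1}\Delta\le\frac1{32}. \tag{8}
$$

We show that $\mathcal A_\epsilon(f)\le0$ for all $f\in\mathcal N_m\cup\mathcal B_k$. Subtract a constant so that zero is a median of $f$ under $\sigma$.

**Two-layer networks.** Let $f\in\mathcal N_m$ and $t\ge0$. The set $\{f>t\}$ has measure at most $1/2$ and contains the $\Delta$-neighborhood of $\{\underline f>t\}$. By (T2) and (8), $\sigma(\underline f>t)\le\sigma(\overline f>t)/32$. Hence (6) gives

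$$
\mu_+(\underline f>t)-\mu_-(\overline f>t)\le2\alpha-\tfrac18\sigma(\overline f>t).
$$

The same bound holds for $-f$ with the classes exchanged. Put

$$
H=\max_{x\in S^{d-1}}\ \min_{B(x,\epsilon)}|f| .
$$

For $t\ge H$, both integrands in (1) are nonpositive. We may therefore assume $H>0$. With $\tau=H/(4R)$, we obtain

$$
\mathcal A_\epsilon(f)\le4\alpha H-\frac{\tau}{8}\,\sigma\big(\overline{|f|}>\tau\big). \tag{9}
$$

Let $x$ attain $H$, and put $p=\frac{1+\cos\theta}{2}x$. By (7), $B(p,\Delta)\subseteq B(x,\epsilon)$, so $|f|\ge4R\tau$ on $B(p,\Delta)$. By Proposition 2, the point $p$ is not $\tau$-enclosed.

Let $E$ be the set of unit vectors $e\perp x$ such that

$$
\max_{B(p+be,\Delta)}|f|>\tau\quad\text{for some }b\text{ with }|b-\sin\theta|\le\Delta .
$$

We claim that $E$ has measure at least $1/(8R^2)$ in the unit sphere of $x^\perp$.

Draw $e_0,\dots,e_R$ independently and uniformly from that sphere, and put $u_i=e_i\sin\theta/\sqrt2$. For $i\ne j$, the direction of $u_i-u_j$ is uniform. Its length is $\sin\theta\sqrt{1-e_i\cdot e_j}$, which differs from $\sin\theta$ by at most $|e_i\cdot e_j|$. By (T1) and (8), this difference exceeds $\Delta$ with probability at most $1/(8R^2)$. Moreover, $\|p+u_i-u_j\|\le\sqrt3$.

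There are at most $2R^2$ ordered pairs. If the claim failed, a union bound would give a choice for which all points $p+u_i-u_j$ with $i\ne j$ are $\tau$-quiet. Then $p$ would be $\tau$-enclosed, a contradiction.

Now take $e\in E$ with a corresponding $b$, and take $\phi\in[\theta,\theta+\Delta]\subseteq[0,\pi/2]$. The point $x'=x\cos\phi+e\sin\phi$ satisfies

$$
\|x'-(p+be)\|\le\frac{1-\cos\theta}{2}+2\Delta\le\epsilon-\Delta .
$$

Thus $\overline{|f|}(x')>\tau$. Under $\sigma$, the coordinates $\phi$ and $e$ are independent, and the density of $\phi$ is at least $\sin^{d-2}(\phi)/\pi$. Therefore

$$
\sigma\big(\overline{|f|}>\tau\big)\ge\frac{\Delta\sin^d\theta}{8\pi R^2}.
$$

Substituting this into (9) and using (8) gives $\mathcal A_\epsilon(f)\le0$.

**Networks with a narrow first layer.** Let $f\in\mathcal B_k$. Then $f(z)$ depends only on $Pz$, for an orthogonal projection $P$ of rank $k$. We show that the first integrand in (1) is nonpositive for every $t\ge0$. The second is handled symmetrically.

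Let $T=\{Px:x\in S^{d-1},\ \underline f(x)>t\}$. If $T$ is empty, there is nothing to prove. Otherwise, choose a maximal $\Delta$-separated subset $T_0\subseteq T$. It has at most $(3/\Delta)^k$ points, so the sets

$$
S_\rho=\{x\in S^{d-1}:\operatorname{dist}(Px,T_0)\le\rho\}
$$

belong to $\mathcal C$. The projection of a ball is a ball of the same radius in the range of $P$. Hence

$$
\{\underline f>t\}\subseteq S_\Delta,\qquad S_{2\Delta}\subseteq S_\epsilon\subseteq\{f>t\},\qquad S_{2\epsilon}\subseteq\{\overline f>t\}.
$$

By (T2), $\sigma(S_\Delta)\le\sigma(S_{2\Delta})/32\le\sigma(S_{2\epsilon})/32$. By (6), the integrand is at most $2\alpha-\sigma(S_{2\epsilon})/8$.

Fix $z_0\in T_0$. In the range of $P$, consider the ball of radius $\Delta$ centered at $(\cos\theta-\Delta)z_0$. By (7), its points have norm at most $\cos\theta$ and lie within $2\epsilon$ of $z_0$.

Under $\sigma$, the density of $Px$ is $(1-\|z\|^2)^{(d-k-2)/2}$ divided by a constant no larger than the volume of the $k$-dimensional unit ball. It follows that $\sigma(S_{2\epsilon})\ge\Delta^k\sin^d\theta\ge16\alpha$. The integrand is nonpositive, and Proposition 1 completes the proof. ∎

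### B.4 Proof of Theorem 2

Put $L=d^2$ and $\gamma=N(0,L^2I)$.

**Part (a).** Both components of $\mathcal D_\eta$ are balanced, so

$$
\mathcal A_\epsilon=(1-\eta)\mathcal A^{\rm par}+\eta\mathcal A^{\rm noise}.
$$

By the inequality in Appendix B.1, it suffices to show that $\mathcal A_\epsilon(f)<0$ for every nonconstant $f\in\mathcal N_m$. Subtract a median of $f$ under $\gamma$, and put

$$
H=\mathbb E_{x\sim\gamma}\max_{B(x,\epsilon)}|f|>0 .
$$

*The noise component.* Restricting the adversary to Euclidean balls can only increase the advantage. For these balls, (T2) gives $\gamma(\underline f>t)\le(1-\frac{\epsilon}{2L})\gamma(\overline f>t)$ for $t\ge0$, and likewise for $-f$. By (1),

$$
\mathcal A^{\rm noise}(f)\le-\frac{\epsilon}{2L}H. \tag{10}
$$

*A low-rank substitute for $f$.* Apply Proposition 2 to $z\mapsto f(\rho z)$, with $\rho=2L\sqrt d$ and $\Delta=\epsilon/(2\rho)$. Since $\epsilon\ge d^{-1/2}$ and $m\ge d^6$, we have $R\le m^{C_1}$ for an absolute constant $C_1$. Take $\tau=200R^4H$. In the original coordinates, $z$ is quiet if $\|z\|\le4L\sqrt d$ and $|f|\le\tau$ on $B(z,\epsilon/2)$.

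We claim that every $p$ with $\|p\|\le L$ is enclosed. Draw $u_0,\dots,u_R$ independently from $N(0,L^2I/2)$. For $i\neq j$, the point $p+u_i-u_j$ has law $N(p,L^2I)$. The density of this law relative to $\gamma$ has second moment $e^{\|p\|^2/L^2}\le e$. Markov's inequality and Cauchy–Schwarz give

$$
\mathbb P\Big(\max_{B(p+u_i-u_j,\epsilon)}|f|>\tau\Big)\le\sqrt{eH/\tau}\le\frac1{8R^2}.
$$

The norm condition fails with probability at most $e^{-d}$. This is at most $1/(8R^2)$ for large $C$, because the hypotheses imply $m\le e^{d/(4C^2)}$. A union bound proves the claim.

We obtain a polynomial $Q$ of translation rank at most $R$ such that, for all $\|p\|\le L$,

$$
|Q(p)|\le2R\tau,\qquad \min_{B(p,\epsilon/2)}|f-Q(p)|\le2^{-d}\tau. \tag{11}
$$

*The parity component.* Let $\zeta$ be uniform on $[-\epsilon/2,\epsilon/2]^d$. Then $B(x+\zeta,\epsilon/2)\subseteq\mathcal S_\epsilon(x)$, so (11) gives

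$$
\mathcal A^{\rm par}(f)\le2\,\mathbb E[yQ(x+\zeta)]+2^{1-d}\tau=2\int Q\varphi+2^{1-d}\tau .
$$

Here $\varphi$ is the signed density of $x+\zeta$, weighted by the parity label. It is bounded and supported in $[-1/2,3/2]^d$. With $\operatorname{sinc}t=\sin(t)/t$, its Fourier transform satisfies

$$
|\hat\varphi(\omega)|=\prod_{i=1}^d|\sin(\omega_i/2)|\,|\operatorname{sinc}(\epsilon\omega_i/2)|\le e^{-\epsilon^2d/6}.
$$

Indeed, the $i$th factor is at most $\sin1\le e^{-\epsilon^2/6}$ if $|\omega_i|\le2$. Otherwise, it is at most $\operatorname{sinc}\epsilon\le e^{-\epsilon^2/6}$.

Let $V=[-d/2,d/2]^d$ and $U=V+[-1/2,3/2]^d$. Then

$$
\int Q\varphi=d^{-d}\int_V\int_UQ(u-v)\varphi(u-v)\,du\,dv .
$$

View both factors in the integrand as kernels of operators from $L^2(V)$ to $L^2(U)$. By Plancherel's theorem, the kernel $\varphi(u-v)$ has operator norm at most $e^{-\epsilon^2d/6}$.

The kernel $Q(u-v)$ has rank at most $R$. It is bounded by $2R\tau$, since $\|u-v\|\le(d+2)\sqrt d\le L$. Its trace norm is at most $\sqrt R$ times its Hilbert–Schmidt norm, hence at most $2R^{3/2}\tau\,(d(d+2))^{d/2}$.

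Trace duality and $(1+2/d)^{d/2}\le e$ now give

$$
\mathcal A^{\rm par}(f)\le13R^2\tau\,e^{-\epsilon^2d/6}\le2600\,m^{6C_1-C^2/6}H<m^{-2}H
$$

for large $C$. Since $\eta\epsilon/(2L)\ge m^{-2}$, combining this with (10) yields $\mathcal A_\epsilon(f)<0$.

**Part (b).** Let $s$ be uniform on $\{\pm1\}^d$, and put

$$
F(z)=\prod_i\cos(\pi z_i)=\mathbb E_s\cos(\pi s\cdot z),\qquad a=\cos^d(\pi\epsilon)\ge e^{-\pi^2\epsilon^2d}\ge e^{-d}.
$$

On the budgets of the parity points, $yF\ge a$. Under $\gamma$, the coordinates are independent, and

$$
\mathbb E|\cos\pi x_i|\le\sqrt{(1+e^{-2\pi^2L^2})/2}\le3/4.
$$

Since $\epsilon\le1/20$, it follows that

$$
\mathbb E_\gamma\max_{\mathcal S_\epsilon(x)}|F|\le(3/4+\pi\epsilon)^d\le a .
$$

The functions $\cos(\pi s\cdot z)$ are $2$-periodic in each coordinate and $\pi d$-Lipschitz for the $l_\infty$ norm. Apply Hoeffding's inequality on a grid in $[0,2]^d$ with spacing at most $a/(16\pi d)$. It shows that an average of $O(d^2/a^2)$ such functions approximates $F$ within $a/4$ everywhere.

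Replace $\cos\pi t$ by a piecewise linear interpolant with error at most $a/4$ on $|t|\le4d^3$, constant on each side of this interval. This takes $O(d^3/a)$ units per cosine. The resulting network $f$ satisfies $|f|\le1$. Its width is $O(d^5a^{-3})=O(m^{5/6+1/10})$, which is at most $m$ for large $d$.

Whenever $\|x\|\le3L\sqrt d$, we have $|f-F|\le a/2$ on $\mathcal S_\epsilon(x)$. Hence $yf\ge a/2$ on the parity budgets, and (T1) gives

$$
\mathbb E_\gamma\max_{\mathcal S_\epsilon(x)}|f|\le a+a/2+e^{-d}\le3a.
$$

Multiply $f$ by $2\log(1/\eta)/a$. The bounds $\ell(t)\le e^{-t}$ and $\ell(t)\le\log2+|t|$ show that the loss is at most

$$
\eta+\eta\big(\log2+6\log(1/\eta)\big)\le9\eta\log(1/\eta).
$$

**Part (c).** The function

$$
q(t)=\frac{(t-\epsilon)_+-(t-1+\epsilon)_+}{1-2\epsilon}
$$

recovers a bit exactly from any perturbation of size $\epsilon$. Let $h$ interpolate $(-1)^j$ linearly at $j=0,\dots,d$ and be constant on each side of $[0,d]$. It uses $d+1$ units.

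The network $\log(1/\eta)\,h(\sum_iq(z_i))$ has $3d+1$ hidden units. It has margin $\log(1/\eta)$ on the parity budgets, and its absolute value is at most $\log(1/\eta)$ everywhere. Its loss is at most $\eta+\eta\log(1+1/\eta)\le9\eta\log(1/\eta)$. At $\epsilon=0$, the same bound holds for $\log(1/\eta)\,h(\sum_iz_i)\in\mathcal N_{d+1}$. ∎
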